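# Fourier Phase Retrieval With a Constant Fraction of Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for phase retrieval with outliers rely on random measurement vectors, whereas most instruments record a single oversampled 2D Fourier pattern. At the usual 2× oversampling, the linear redundancy of such a pattern corrects only one arbitrary outlier. This paper shows that a constant fraction can nevertheless be corrected in polynomial time. The decoder is one semidefinite program followed by linear algebra. It applies to every image of bounded mean square after a small Gaussian perturbation, allows the positions and values of the outliers to be adversarial, and still works slightly below the Nyquist rate of the pattern. The largest number of outliers that any method can correct is also derived. For almost every complex $n\times n$ image on an $L\times L$ detector with $L\ge 2n-1$, it is exactly $\lfloor((L-n+1)^2-3)/2\rfloor$. At $L=2n$ this is about one eighth of the pixels, and the same value holds for real images to within three.

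## I. Introduction

*Fourier phase retrieval* asks for an image $\mathbf x$, with $N=n^2$ real or complex entries, given the magnitude of

$$X(t)=\frac1n\sum_{l\in\{0,\dots,n-1\}^2}x_l\,e^{-2\pi j\,l\cdot t/L},\qquad t\in\mathbb T=(\mathbb R/L\mathbb Z)^2 .$$

The detector records

$$y_m=|X(m)|+o_m+v_m \tag{1}$$

at the $L^2$ integer points $m\in\mathbb T$, which we call *pixels*. The vector $\mathbf o$ contains the outliers. It is sparse and otherwise arbitrary. The dense noise satisfies $|v_m|\le\nu$. The *pattern* $F=|X|^2$ is unchanged by a global phase and by passing to the twin image $x^\sharp_l=\overline{x_{(n-1,n-1)-l}}$. Images related in these ways are called *equivalent*.

Without outliers, and with $L\ge2n-1$, the data determine $F$ by interpolation. Hayes showed that $F$ determines almost every image up to equivalence [2], and the image can then be computed by polynomial factorization [3].

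With outliers, the theory has been developed for random measurements. PhaseLift tolerates a constant fraction of arbitrary errors under Gaussian sensing [4], and so do median truncation [5] and composite optimization [6]. Recent work also allows corrupted sensing vectors [7]. Qian, Fu, Sidiropoulos, Huang and Xie [1] proposed $\ell_p$ fitting for the model (1), and stressed that practical devices supply Fourier data without random masks. Their last experiments use Gaussian and natural images, $L=2n$, and 10% outliers. Their analysis gives convergence to stationary points, and leaves open whether such data even determine the image. Other work on damaged Fourier data assumes a sparse image [8], or treats missing pixels at known positions, by linear interpolation of the pattern [9] or by equation counting and simulation [10].

The difficulty is that $F$ has $(2n-1)^2$ real coefficients. At $L=2n$ its samples lie in a linear code of minimum distance four, and at $L=2n-1$ they satisfy no linear constraint at all. A decoder must therefore use the nonlinear structure of $F$. We use the points at which $X$ vanishes. These zeros have previously been used to help iterative methods escape stagnation [11].

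**Contributions:** We give a polynomial-time decoder that corrects a constant fraction of adversarial outliers (Proposition II.1). To our knowledge, this is the first such guarantee for unmasked Fourier data at 2× oversampling. The decoder combines the error locator of Welch and Berlekamp [12] with positivity, whose role in uniqueness is familiar from [13], [14]. The new point is that positivity turns the unknown zeros of $X$ into enough one-sided parity checks to replace the missing linear redundancy. We then determine how many outliers can be corrected with unlimited computation (Proposition III.1), and show that the estimator of [1] reaches this limit for small $p$.

**Notation:** $\mathcal T_d$ is the space of real trigonometric polynomials on $\mathbb T$ with integer frequencies in $[-d,d]^2$, so that $F\in\mathcal T_{n-1}$. For functions, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_2^2$ is the mean square. For images, $\|\cdot\|_2$ is the Euclidean norm, and $\mathrm{dist}(\hat{\mathbf x},\mathbf x)$ is the distance from $\hat{\mathbf x}$ to the images equivalent to $\mathbf x$. Positive constants $c,C$ may change from line to line.

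## II. Proposed Algorithm

### A. A Convex Error Locator

Let $\mathbf e_d(t)=(e^{2\pi j\,l\cdot t/L})_{l\in\{0,\dots,d\}^2}$. If there are fewer than $(k+1)^2$ outliers, some $\psi=\mathbf e_k^H\mathbf c$ with $\|\mathbf c\|_2=1$ vanishes at all of them. When $\nu=0$, the functions $\phi=|\psi|^2$ and $H=|X\psi|^2$ then satisfy $H(m)=y_m^2\phi(m)$ at every pixel.

These equations are linear in $(\phi,H)$, but they are underdetermined when $L$ is close to $2n$. We therefore also require both functions to be sums of squares:

$$\begin{aligned}\min_{\boldsymbol\Phi,\boldsymbol\Psi\succeq0}\quad&\max_m\,\big|H(m)-y_m^2\phi(m)\big|\\ \text{s.t.}\quad&\phi=\mathbf e_k^H\boldsymbol\Phi\,\mathbf e_k,\qquad H=\mathbf e_{n-1+k}^H\boldsymbol\Psi\,\mathbf e_{n-1+k},\\&\mathrm{trace}(\boldsymbol\Phi)=1,\qquad\mathrm{trace}(\boldsymbol\Psi)\le9n^2 .\end{aligned}\tag{2}$$

Some assumption on the image is unavoidable. For $L=2n$, take two separable transforms $U$ and $V$, each vanishing on $n-1$ rows and $n-1$ columns of the detector, with no row or column in common. The patterns $|U+V|^2$ and $|U-V|^2$ then differ in at most four pixels. We adopt the smoothed model of [15]:

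$$\mathbf x=\mathbf x_0+\sigma\mathbf g,\qquad\|\mathbf x_0\|_2\le n,\quad0<\sigma\le1 .\tag{3}$$

Here $\mathbf x_0$ is arbitrary and the real coordinates of $\mathbf g$ are independent standard Gaussians. There are $N$ such coordinates for real images and $2N$ for complex images. The Gaussian images of [1] correspond to $\mathbf x_0=\mathbf 0$ and $\sigma=1$.

For every feasible point of (2), the difference $H-F\phi$ is nonnegative at each zero of $X$. The following lemma shows how restrictive this is.

**Lemma II.1.** *For every $\sigma\in(0,1]$ there are $\kappa\in(0,1/10]$, $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $L\ge(2-\kappa)n$ and $k=\lfloor\kappa n\rfloor$, and let $\mathbf x$ follow (3). With probability at least $1-e^{-cn^2}$, every nonzero $G\in\mathcal T_{n+2k}$ that vanishes at all pixels satisfies*

$$G(t)\le-e^{-Cn}\|G\|\quad\text{at some zero }t\text{ of }X .$$

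*The constant $C$ is absolute.*

*Proof:* See Appendix A. ∎

### B. From the Pattern to the Image

Let $u(z)=\sum_lx_lz^l$, where $z=(z_1,z_2)$, and let $u^\sharp$ be the polynomial of the twin image. Up to a shift of indices, the coefficients of $n^2F$ are those of $P=uu^\sharp$. For almost every image, $u$ and $u^\sharp$ are irreducible, are not proportional, and have nonzero corner coefficients [2].

We factor $P$ by the method of Ruppert and Gao [16], [17]. Their theorem concerns a polynomial $P$ of bidegree $(a,b)$ with $\gcd(P,\partial_1P)=1$. It states that the solutions of

$$\partial_2(g/P)=\partial_1(h/P),\qquad\deg g\le(a-1,b),\quad\deg h\le(a,b-1),\tag{4}$$

are the linear combinations of the pairs $P\nabla f/f$, where $f$ runs over the irreducible factors of $P$. Three homogeneous linear systems, each with a one-dimensional solution space, now give the image.

1. Solve (4) with the coefficient of $z_1^{2n-3}z_2^{2n-2}$ in $g$ set to zero. This gives $(g,h)=\lambda(g_0,h_0)$, where $(g_0,h_0)=u^\sharp\nabla u-u\nabla u^\sharp$.
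2. Solve $\alpha g^2-\beta(\partial_1P)^2=QP$ for scalars $\alpha,\beta$ and a polynomial $Q$ with $\deg Q\le\deg P$. Since $g_0^2\equiv(\partial_1P)^2\not\equiv0\pmod P$, we get $\lambda^2=\beta/\alpha$, and hence $\pm(g_0,h_0)$.
3. Solve $2P\nabla v=(\nabla P\pm(g_0,h_0))\,v$ with $\deg v\le(n-1,n-1)$. The solution is proportional to $u$ or to $u^\sharp$.

The scale is fixed by the central coefficient of $P$, which equals $\|\mathbf x\|_2^2$.

> **Algorithm 1: Convex error locator for Fourier phase retrieval**
>
> 1. Clip each $y_m$ to $[0,3n]$ and set $k=\lfloor\kappa n\rfloor$.
> 2. Find a feasible $(\phi,H)$ for (2) whose cost is within $\nu$ of the minimum.
> 3. Compute $\hat F=\arg\min_{F'\in\mathcal T_{n-1}}\|H-F'\phi\|_2$.
> 4. Obtain $\hat{\mathbf x}$ from $\hat F$ through the three systems above, using the least singular vector of each.

**Proposition II.1.** *In the setting of Lemma II.1, the following holds with probability at least $1-e^{-cn^2}$ over the image. For every $\nu\in(0,1)$ and all data (1) with at most $\kappa^2n^2$ outliers, Algorithm 1 runs in time polynomial in $L$ and $\log(1/\nu)$, and*

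$$\|\hat F-F\|\le e^{Cn}\nu,\qquad\mathrm{dist}(\hat{\mathbf x},\mathbf x)\le2^{n^C}\nu .$$

*Without dense noise, every minimizer of (2) satisfies $H=F\phi$.*

*Proof:* See Appendix B. ∎

Thus, when the clean measurements are exact, $b$ bits of the image are obtained in time polynomial in $L$ and $b$. The outliers may depend on the image in any way.

**Remark II.1.** For $L\le3n$, the factor $e^{Cn}$ cannot be replaced by $e^{o(n)}$ for any decoder. Let $\mathbf b$ be the real image with transform $B(t)=\prod_{i=1}^2\big((1+e^{-2\pi jt_i/L})/2\big)^{n-1}$. Then $B(0)=1$, while $|B|\le e^{-cn}$ outside a square of at most $\kappa^2n^2$ pixels. Hence the clean data of $\sigma\mathbf g\pm\mathbf b$ are also admissible data for $\sigma\mathbf g$ with $\nu=e^{-cn}$. All three images follow (3), and for one sign the patterns differ by at least one at the origin.

## III. Outlier Tolerance Analysis

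We now ask what is possible with unlimited computation when $\nu=0$. Let $s(\mathbf x)$ be the largest $s$ such that every image not equivalent to $\mathbf x$ has different magnitudes at more than $2s$ pixels. Then $s(\mathbf x)$ is precisely the number of arbitrary outliers under which $\mathbf x$ remains identifiable. For real $\mathbf x$, the competing images are also real.

**Proposition III.1.** *Let $n\ge6$, $L\ge2n-1$ and*

$$s^\star=\left\lfloor\frac{(L-n+1)^2-3}{2}\right\rfloor .$$

*Almost every complex image has $s(\mathbf x)=s^\star$. If $L=2n$, almost every real image has $s^\star-3\le s(\mathbf x)\le s^\star$.*

*Proof:* See Appendix C. ∎

If the phases were measured as well, the minimum distance would be $(L-n+1)^2$. For a typical complex image, losing all the phases therefore lowers the number of correctable outliers by exactly one.

**Corollary III.1.** *In these settings, for almost every $\mathbf x$ and all data with $\nu=0$ and at most $s^\star$ outliers ($s^\star-3$ for real images), there is $p_0>0$ with the following property. For $0<p<p_0$, the global minimizers of $\sum_m\big|y_m-|X'(m)|\big|^p$ over images $\mathbf x'$ are exactly the images equivalent to $\mathbf x$.*

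*Proof:* See Appendix C. ∎

**Remark III.1.** For the real $16\times16$ images in [1], the tolerance is between 140 and 143 of the 1024 pixels. For $n=128$ it is between 8316 and 8319 of 65536. An outlier fraction of 10% is thus below the limit even for adversarial outliers. The number $p_0$ depends on the data, and the corollary makes no claim about the convergence of iterative methods.

## IV. Conclusion

A single Fourier pattern at 2× oversampling carries enough nonlinear redundancy to correct outliers in about one eighth of its pixels. A constant fraction can be corrected in polynomial time. Both results rest on the common zeros of the transform and its conjugate.

The fraction proved for Algorithm 1 is small, depends on $\sigma$, and has not been optimized. The algorithm has not been tested numerically. Whether the limit $s^\star$ can be reached in polynomial time at $L=2n$ remains open.

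## Appendix A: Proof of Lemma II.1

We use three standard inequalities.

- **Bernstein:** $\|\partial_iG\|\le(2\pi d/L)\|G\|$ for $G\in\mathcal T_d$.
- **Gelfond–Mahler [18]:** for $G_1,G_2\in\mathcal T_{3n}$,
$$\|G_1G_2\|\ge e^{-Cn}\|G_1\|\,\|G_2\|.\tag{5}$$
- **Hypercontractivity [19]:** a polynomial $\Delta$ of degree at most $q$ in a Gaussian vector satisfies $(\mathbb E\Delta^2)^{1/2}\le3^q\,\mathbb E|\Delta|$.

Put $d=n+2k$, and let $\mathcal G$ be the subspace of $\mathcal T_d$ vanishing at all pixels. If $L>2d$, then $\mathcal G=\{0\}$ and there is nothing to prove. Otherwise $1.9n\le L\le3n$, $d\le2L/3$, and, for large $n$,

$$\dim\mathcal G=(2d+1)^2-L^2\le D:=\lceil40\kappa n^2\rceil .$$

Let $\eta$ be the reciprocal of a large absolute integer. Let $\Gamma=(\eta\mathbb Z/L\mathbb Z)^2$, and let $Q_m$ be the disc of radius $\eta$ about $m\in\Gamma$. The constants in Steps 1 and 2 do not depend on $\kappa$.

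### Step 1: Every element of $\mathcal G$ is negative on many discs

**Lemma A.1.** *There is $\tau=e^{-Cn}$ such that every $G\in\mathcal G$ with $\|G\|\ge1$ satisfies $G<-\tau$ throughout $Q_m$ for at least $L^2/144$ points $m\in\Gamma$.*

*Proof:* Suppose that the set $\mathcal N$ of such points is smaller. By counting coefficients, there is $w=|\psi|^2\in\mathcal T_{L/12}$ that vanishes on $\mathcal N$ and has $\|w\|=1$. The product $W=Gw$ lies in $\mathcal T_{3L/4}$ and vanishes at all pixels. By (5), $\|W\|\ge e^{-Cn}$.

A frequency in $(-L/4,L/4)^2$ has no alias in $[-3L/4,3L/4]^2$, so its coefficient in $W$ is zero. Hence $W*K=0$, where $K$ is the product Fejér kernel of order $\lceil L/4\rceil$. This kernel is nonnegative, has integral one, and is bounded below by an absolute constant on the unit disc.

It follows that $\min W\le-c_1\|W\|$ for an absolute $c_1>0$. This is clear if $\min W=-\|W\|$. Otherwise $W(t)=\|W\|$ at some $t$, and Bernstein's inequality gives $W\ge\|W\|/2$ on a disc of fixed radius about $t$. The claim then follows from $(W*K)(t)=0$.

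For small enough $\eta$, Bernstein's inequality now gives a point $m\in\Gamma$ with $W\le-c_1\|W\|/2$ on $Q_m$. Since $0\le w\le1$, we have $G\le W<-\tau$ there, for a suitable $C$. Thus $m\in\mathcal N$, which forces $W(m)=0$, a contradiction. ∎

### Step 2: A fixed large family of discs contains a zero

**Lemma A.2.** *There is $c_2=c_2(\sigma)>0$ such that the following holds for large $n$. Fix $\mathcal N\subset\Gamma$ with $|\mathcal N|\ge L^2/144$, and let $\mathbf x$ follow (3). With probability at least $1-e^{-c_2n^2}$, the transform of every image within distance $c_2n$ of $\mathbf x$ has a zero in $\bigcup_{m\in\mathcal N}Q_m$.*

*Proof:* Sobolev's inequality on discs and Parseval's identity give, for every image,

$$\sum_{m\in\Gamma}\ \sup_{|t-m|\le1}\ \sum_{|\alpha|\le2}|\partial^\alpha X(t)|^2\le C\|\mathbf x\|_2^2 .\tag{6}$$

Regard $X$ as a map into $\mathbb R^2$. For $\rho\le\eta$, call $m$ *anchored* if

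- $|X(m)|\le\rho/4$;
- both singular values of $dX(m)$ are at least one;
- $\|d^2X\|\le1/\rho$ on the unit disc about $m$.

In that case $|X(m+h)-dX(m)h|\le3\rho/4$ for $|h|=\rho$. By the winding number, every continuous $X'$ with $|X'-X|<\rho/4$ on $Q_m$ has a zero in $Q_m$.

By (6), the transform of $\mathbf x_0$ has $C^2$ norm at most an absolute constant on the unit discs about three quarters of the points of $\mathcal N$.

Consider next the value and gradient at $m$ of the transform of $\mathbf g$. Up to unimodular scalings and a constant factor, their Hermitian covariance is the average of $\mathbf v_l\mathbf v_l^T$, where $\mathbf v_l=(1,2\pi l_1/L,2\pi l_2/L)^T$. This matrix is uniformly bounded and uniformly positive definite. The pseudo-covariance is zero for complex images. For real images it is $O(1/\mathrm{dist}(2m,L\mathbb Z^2))$, by summation by parts. So, except at a bounded number of points $m$, we have a uniformly nondegenerate Gaussian vector in $\mathbb R^6$.

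At half of the points of $\mathcal N$, the first two conditions therefore hold with probability at least $c(\sigma)\rho^2$. At the same points $\sup\|d^2X\|$ has a bounded fourth moment, again by Sobolev's inequality, so the third condition fails with probability at most $C\rho^4$. Fix a small $\rho=\rho(\sigma)$. Each of these points is then anchored with probability at least some $\pi_0(\sigma)>0$.

Consequently, the set $\mathcal A$ of images with at least $\pi_0|\mathcal N|/4$ anchored points in $\mathcal N$ has probability at least $\pi_0/4$. By (6), a perturbation of norm at most $2cn$ changes $X$ by $\rho/4$ or more on at most $Cc^2n^2/\rho^2$ of the discs. For small $c$, every image within $2cn$ of $\mathcal A$ therefore has the required zero. Gaussian concentration shows that $\mathbf x$ is within $cn$ of $\mathcal A$, except with probability at most $(4/\pi_0)e^{-c^2n^2/4}$. ∎

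### Step 3: Uniformity over $\mathcal G$

We use the idea of sample compression [20]: a counterexample can be specified by a few zeros, and conditioning on those zeros has little effect on the rest.

Almost surely $X$ has finitely many zeros, all with $\det dX\ne0$. This follows from parametric transversality, since $\mathbf x\mapsto X(t)$ is onto $\mathbb C$. For real images this map fails to be onto only at the four points with $2t=0$, where $X\neq0$ almost surely.

For small $\eta$, Bernstein's inequality gives $\|G\|\le2\max_\Gamma|G|$ on $\mathcal G$. Hence every nonzero $G\in\mathcal G$ has a positive multiple, of norm at most two, in one of the $O(n^2)$ affine spaces

$$\mathcal K=\{G\in\mathcal G:G(m)=\theta\},\qquad m\in\Gamma,\quad\theta=\pm1 .$$

Fix a nonempty $\mathcal K$. Let $\mathcal E$ be the event that some $G\in\mathcal K$ with $\|G\|\le2$ satisfies $G\ge-\tau/6$ at all zeros of $X$. It suffices to show that $\Pr(\mathcal E)\le e^{-cn^2}$.

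For a tuple $\mathbf t=(t_1,\dots,t_i)\in\mathbb T^i$, possibly empty, define

$$G_{\mathbf t}=\arg\min_{G\in\mathcal K}\ \|G\|_2^2+\frac6\tau\max\{0,-G(t_1),\dots,-G(t_i)\}.$$

By strong convexity, $G_{\mathbf t}$ is unique and continuous in $\mathbf t$. It does not otherwise depend on the image. Let $\mathcal H_{\mathbf t}$ be the set of images for which $G_{\mathbf t}\ge-\tau$ at all zeros of $X$.

Suppose $\mathcal E$ occurs, and first let $\mathbf t$ list all the zeros. The minimum is at most five, so $G_{\mathbf t}\ge-5\tau/6$ at all zeros. Apply Carathéodory's theorem to the optimality condition in $\mathcal K$, whose dimension is at most $D-1$. It shows that some $i\le D$ distinct zeros give the same minimizer. Let $\mathcal E_i$ be the part of $\mathcal E$ on which $i$ zeros do so. On $\mathcal E_i$, continuity gives $\mathbf x\in\mathcal H_{\mathbf t}$ for all $\mathbf t$ near any of the $i!$ orderings of these zeros.

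Put $f_\epsilon(\zeta)=e^{-|\zeta|^2/\epsilon}/(\pi\epsilon)$ and $\Delta_{\mathbf t}=\prod_{a\le i}\det dX(t_a)$, and let

$$I_\epsilon=\int_{\mathbb T^i}\mathbf 1\{\mathbf x\in\mathcal H_{\mathbf t}\}\,|\Delta_{\mathbf t}|\prod_{a\le i}f_\epsilon(X(t_a))\,d\mathbf t .$$

A change of variables near each ordering gives $\liminf_{\epsilon\to0}I_\epsilon\ge i!$ on $\mathcal E_i$. By Bézout's theorem, an equation $X(t)=\zeta$ has at most $2n^2$ nondegenerate solutions. The area formula therefore bounds the same integral without the indicator by $(2n^2)^i$.

Fix $\mathbf t$ and $\epsilon$. Reweight the law of $\mathbf x$ by $\prod_af_\epsilon(X(t_a))$ and normalize. The new law $\Pr'$ is Gaussian, with mean $(\mathbf I-\mathbf R)\mathbf x_0$ and covariance $\sigma^2(\mathbf I-\mathbf R)$, where $0\preceq\mathbf R\preceq\mathbf I$ and $\mathrm{rank}\,\mathbf R\le2D$.

Adding an independent Gaussian vector of covariance $\sigma^2\mathbf R$ produces an image of the form (3). The added vector has norm at most $2\sqrt D$ with probability at least $1/2$. Take $\kappa$ small enough that $2\sqrt D\le c_2n$. Apply Lemma A.2 to the discs that Lemma A.1 assigns to $G_{\mathbf t}$. Images in $\mathcal H_{\mathbf t}$ have no zero in these discs, so

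$${\Pr}'(\mathcal H_{\mathbf t})\le2e^{-c_2n^2}.$$

Since $\Delta_{\mathbf t}$ has degree $2i$ in $\mathbf x$, the Cauchy–Schwarz inequality and hypercontractivity give

$$\mathbb E'\big[|\Delta_{\mathbf t}|\,\mathbf 1_{\mathcal H_{\mathbf t}}\big]\le9^i\sqrt2\,e^{-c_2n^2/2}\;\mathbb E'|\Delta_{\mathbf t}| .$$

Undo the normalization, integrate over $\mathbf t$, and apply Fatou's lemma. This yields

$$\Pr(\mathcal E)\le\sqrt2\,e^{-c_2n^2/2}\sum_{i\le D}\frac{(18n^2)^i}{i!}\le\sqrt2\,e^{-c_2n^2/2}\Big(\frac{18en^2}{D}\Big)^{D}.$$

For sufficiently small $\kappa=\kappa(\sigma)$, the last factor is at most $e^{c_2n^2/4}$. A union bound over the spaces $\mathcal K$ completes the proof. ∎

## Appendix B: Proof of Proposition II.1

Assume the conclusion of Lemma II.1, and that $\|\mathbf x\|_2\le3n$. The latter fails with probability at most $e^{-cn^2}$. Then $\|X\|\le3n$, so after clipping $|y_m^2-F(m)|\le6n\nu$ at every clean pixel.

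*The pattern.* Let $\psi$ be the locator from Section II-A. It exists because $\kappa^2n^2<(k+1)^2$. Every feasible $\phi$ has mean one and satisfies $0\le\phi\le(k+1)^2\le n^2$. The pair $(|\psi|^2,|X\psi|^2)$ is feasible, with cost at most $6n^3\nu$.

For the computed pair, put $G=H-F\phi$. Then $|G|\le\nu':=13n^3\nu$ at the clean pixels, and $G\ge0$ at the zeros of $X$. With $w=|\psi|^2/\|\psi\|^2$, the polynomial $Gw\in\mathcal T_{n+2k}$ is bounded by $\nu'$ at *all* pixels and is nonnegative at the zeros.

Let $R$ be the trigonometric interpolant of the samples of $Gw$, with frequencies in $[-L/2,L/2]^2$ and the Nyquist terms split evenly. Then $R\in\mathcal T_{n+2k}$, and its coefficients are at most $\nu'$, so $\|R\|\le Cn^2\nu'$. The difference $Gw-R$ vanishes at all pixels and is at least $-\|R\|$ at the zeros. Lemma II.1 gives $\|Gw\|\le e^{Cn}\nu$, and (5) gives $\|G\|\le e^{Cn}\nu$. For $\nu=0$ and an exact minimizer, the same argument gives $G=0$.

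The function $(\hat F-F)\phi$ is an orthogonal projection of $G$, so its supremum norm is at most $Cn\|G\|$. Since $\|\phi\|\ge1$, another use of (5) proves the bound on $\hat F-F$.

*The image.* Write the three systems of Section II-B with the exact $P,g_0,h_0$, and with either sign. Their matrices have polynomial size. Their entries are polynomials of degree at most four in the real coordinates of $\mathbf x$, with coefficients in $\mathbb Z[j]$, and they are bounded by $n^C$ at our image. For almost every image, each matrix has a one-dimensional kernel.

In each matrix, choose a minor of the corresponding size that is not identically zero. Choose also a coefficient of $g_0$ that is not identically zero. Let $f$ be any of these polynomials, and let $q\le n^C$ be its degree. Its top Hermite coefficients in $\mathbf g$ give $(\mathbb E|f|^2)^{1/2}\ge\sigma^q$. The Carbery–Wright inequality [21] states that

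$$\Pr\big(|f|\le\epsilon\,(\mathbb E|f|^2)^{1/2}\big)\le Cq\,\epsilon^{1/q}.$$

Hence all these quantities exceed $2^{-n^C}$, except with probability $e^{-n^2}$.

The nonzero singular values of the three matrices, and the scale $|\lambda|$ of a unit solution of the first system, are therefore between $2^{-n^C}$ and $2^{n^C}$. By the perturbation bound for an isolated singular vector, each step amplifies errors by at most $2^{n^C}$. This proves the bound on $\hat{\mathbf x}$.

*Running time.* Problem (2) minimizes a Lipschitz convex function over an explicit bounded spectrahedron with a known relative interior point. The ellipsoid method solves it to accuracy $\nu$ in polynomial time [22]. The remaining steps are linear algebra with $n^C+O(\log(1/\nu))$ bits of precision. ∎

## Appendix C: Proofs of Proposition III.1 and Corollary III.1

### Upper bound

Let $f$ be a univariate polynomial of degree $n-1$ whose roots are distinct $L$th roots of unity. In the real case, choose the roots to be closed under conjugation. The image $\mathbf b$ with polynomial $f(z_1)f(z_2)$ has a transform $B$ supported on $(L-n+1)^2$ pixels.

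At a pixel $m$ of this support, the equation $|X(m)+\lambda B(m)|=|X(m)|$ describes a circle through $\lambda=0$. For almost every complex image, the circles of two such pixels meet again at some $\lambda\ne0$. For almost every real image, the circle of a pixel $m\ne-m$ contains a real $\lambda\ne0$, and this value also matches the pixel $-m$.

In both cases $\mathbf x+\lambda\mathbf b$ changes at most $(L-n+1)^2-2$ magnitudes. It is not equivalent to $\mathbf x$, because $\mathbf b\notin\mathrm{span}(\mathbf x,\mathbf x^\sharp)$ for almost every $\mathbf x$. Thus $s(\mathbf x)\le s^\star$.

### A uniqueness criterion

Let $V$ be the space of complex polynomials of bidegree at most $(n-1,n-1)$. Write $P=u_1^2-u_2^2$, where $u_1=(u+u^\sharp)/2$ and $u_2=(u-u^\sharp)/2$. The pair $(u_1,u_2)$ ranges over a real form of a space $V_1\times V_2$, and hence over a Zariski dense subset of it. For complex images, $V_1=V_2=V$. For real images, $V_1$ and $V_2$ are the parts of $V$ that are even and odd under reversal of the coefficients. Their dimensions are $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.

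Let $S$ be a set of at most $(L-n+1)^2$ pixels. Let $\mathcal L$ be the space of polynomials of bidegree at most $(2n-2,2n-2)$ that vanish at $z=e^{-2\pi jm/L}$ for all $m\notin S$. In the real case we take $S=-S$ and keep only the polynomials that are even under reversal.

**Lemma C.1.** *The magnitudes outside $S$ determine almost every image up to equivalence if $\dim\mathcal L<N-2$ in the complex case, or if $\dim\mathcal L<\lfloor N/2\rfloor-1$ in the real case.*

*Proof:* The first step is Connelly's tangent space argument from rigidity theory [23]. Consider the polynomial map from images to their intensities outside $S$. For almost every $\mathbf x$, its value is a smooth point of the Zariski closure of its range, and its differential spans the tangent space there. The differential at any other preimage maps into that same tangent space.

Put $T=u_1V_1+u_2V_2$. A competing image $(u_1',u_2')$ must therefore satisfy

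$$u_i'\in K_i:=\{v\in V_i:\ vV_i\subset T+\mathcal L\},\qquad i=1,2 .$$

We show that $K_i\subset\mathrm{span}(u_1,u_2)$ for generic $(u_1,u_2)$.

Let $Z$ be the set of common zeros of $u_1$ and $u_2$ in $\mathbb P^1\times\mathbb P^1$. In the real case, $V_1$ and $V_2$ have no base points other than the four fixed points of $z\mapsto z^{-1}$, because $V$ separates $z$ from $z^{-1}$. At each fixed point one of the two spaces does not vanish. So $Z$ generically avoids these four points, and we remove them.

In both cases, the triples $(u_1,u_2,z)$ with $z\in Z$ form a vector bundle over an irreducible surface. This incidence variety is smooth and irreducible, and has the dimension of $V_1\times V_2$. Hence $Z$ is generically finite and consists of transversal intersections. The Koszul sequence of $(u_1,u_2)$, together with $H^1(\mathcal O(1-n,1-n))=0$, then gives

$$v\in V,\quad v|_Z=0\quad\Longrightarrow\quad v\in\mathrm{span}(u_1,u_2).\tag{7}$$

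On a Zariski open set, $K_i$ has constant dimension and varies algebraically. The condition that all of $K_i$ vanish at $z$ is closed in the incidence variety. By irreducibility, it holds generically either at every point of $Z$ or at none. In the first case, (7) gives the claim.

In the second case, some $v\in K_i$ is nonzero at every point of $Z$. Multiplication by $v$ maps $V_i$ into $(T+\mathcal L)/T$. Elements of $T$ vanish on $Z$, so by (7) the kernel of this map lies in $\mathrm{span}(u_1,u_2)$. This forces $\dim\mathcal L\ge N-2$ in the complex case and $\dim\mathcal L\ge\dim V_i-1$ in the real case, contrary to the hypothesis.

A competitor thus has the form $u'=\alpha u+\beta u^\sharp$, and

$$\alpha\bar\beta\,u^2+(|\alpha|^2+|\beta|^2-1)\,uu^\sharp+\bar\alpha\beta\,(u^\sharp)^2$$

vanishes outside $S$. Choose three pixels outside $S$ that, together with their negatives, form six distinct points. Since $n\ge6$, the values of $X$ at these three pixels can be prescribed freely, even for real images. Hence $u/u^\sharp$ generically takes three distinct values there. It follows that $\alpha\bar\beta=0$ and $|\alpha|^2+|\beta|^2=1$, so $u'$ is equivalent to $u$. ∎

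### Lower bound

There are finitely many sets $S$. It therefore suffices to bound $|S|$ from below whenever the dimension condition of Lemma C.1 fails.

*Complex images.* Suppose $\dim\mathcal L\ge N-2$, and put $r=L-2n+1$. Let $\Lambda\subset\{0,\dots,2n-2\}^2$ be the set of leading exponents of $\mathcal L$ in a monomial order, so that $|\Lambda|=\dim\mathcal L$.

The ideal of the pixels outside $S$ has $L^2-|S|$ standard monomials, all in $\{0,\dots,L-1\}^2$. None of them lies in $\Lambda+\{0,\dots,r\}^2$. If $\Lambda$ occupies $a$ rows and $b$ columns, then $ab\ge n^2-2$, so $a+b\ge2n$. Extending first the rows and then the columns of $\Lambda$ gives

$$|S|\ge|\Lambda|+ra+r(b+r)\ge(n+r)^2-2=(L-n+1)^2-2 .$$

Hence $s(\mathbf x)\ge s^\star$.

*Real images with $L=2n$.* An array $f$ consists of the samples of a polynomial in $\mathcal T_{n-1}$ exactly when $(-1)^{m_1+m_2}f_m$ has zero row and column sums. Form a bipartite multigraph whose vertices are the rows and columns modulo sign, and whose $E$ edges are the orbits $\{m,-m\}\subset S$. If its incidence matrix has rank $r$, then $\dim\mathcal L=E-r$.

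Edges have multiplicity at most two. Joining components at a vertex changes neither $E$ nor $r$, so $E\le(r+1)^2/2$. Thus $\dim\mathcal L\le(r^2+1)/2$, and the inequality $\dim\mathcal L\ge\lfloor N/2\rfloor-1$ forces $r\ge n$. At most four orbits are single pixels, so

$$|S|\ge2E-4\ge2\lfloor N/2\rfloor+2n-6 .$$

Hence $s(\mathbf x)\ge\lfloor N/2\rfloor+n-4=s^\star-3$. ∎

### Proof of Corollary III.1

Let $s$ be the actual number of outliers. Any $L^2-s$ pixels determine almost every image. The linear transform restricted to them is therefore injective. By the constant rank theorem, at almost every image the differential of their magnitudes has no kernel beyond the global phase.

At a small distance $\delta$ from the equivalence class of $\mathbf x$, some clean residual is thus at least $c\delta$. For $p\le1/2$ it contributes at least $(c\delta)^{1/2}$ to the cost, while the outlier terms change by $O(\delta)$ uniformly in $p$. So the class minimizes the cost strictly in a neighborhood that does not depend on $p$.

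Outside this neighborhood, at least $s+1$ residuals exceed some fixed $\gamma>0$. Otherwise there would be a bounded sequence of images whose limit is not equivalent to $\mathbf x$ and fits $L^2-s$ pixels, contradicting Proposition III.1. As $p\to0$, the lower bound $(s+1)\gamma^p$ tends to $s+1$, whereas the cost at $\mathbf x$ tends to $s$. ∎
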